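# A Sharp Threshold for Fusion in $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fission-Fusion $k$-means repairs a local solution by splitting a fitted cluster that covers several true clusters and merging two centers that share one. This presupposes that every undesirable local solution has two such centers. We determine when this is so for the population objective under the stochastic ball model in $\mathbb R^d$. The threshold for the ratio of separation to radius is $(1+o(1))\sqrt{d/\ln d}$. Above it, every non-degenerate local minimizer other than the ground truth has a many-fit-one association, whatever the number, weights and positions of the clusters. Below it, there are strict local minimizers in which each ball is divided equally among $d$ fitted clusters and no fitted center is near a true center. In particular, no constant separation suffices.

## 1 Introduction

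The $k$-means objective is nonconvex, and Lloyd's algorithm can stop far from the ground truth even when the clusters are well separated. Many practical methods therefore interleave it with non-local operations that move a center from where it is wasted to where it is needed.

Hong, Qian, Chen and Zhang [1] organize these methods into a framework called Fission-Fusion $k$-means (FFkm). Each iteration splits a center that fits several true clusters and merges two centers that fit the same one. The framework rests on a theorem of Qian, Zhang and Chen [2], which shows that local minimizers are built from such associations. That theorem requires the separation to grow with the fourth power of the number of clusters, and also with the diameter of the data. The analysis of FFkm [1, Theorem 3.1] uses its conclusion when the true centers are only $30$ radii apart.

In this paper, we ask whether an undesirable local solution always contains something to fuse. We show that the separation which guarantees this for every number of clusters is governed by the dimension: it is $\sqrt{d/\ln d}$ radii, with leading constant one. The guarantee allows arbitrary cluster weights and an over-specified number of centers. The matching example places the true centers at the even vertices of a hypercube and the fitted centers next to the odd ones. In a second example, the ground truth becomes a spurious local minimizer when multiplied by a negative number.

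## 2 Associations in Local Solutions

Let $d\ge2$. The data density is $f^*=\sum_{s=1}^{k^*}\omega_sf_s^*$, where $f_s^*$ is uniform on the ball $\mathbb B_s\subset\mathbb R^d$ of radius $r$ centered at $\beta_s^*$. The weights $\omega_s>0$ sum to one, and the model is *balanced* if they are equal. Put

$$\Delta=\min_{s\ne t}\|\beta_s^*-\beta_t^*\|,\qquad \eta=\Delta/r,\qquad \sigma=r/\sqrt d .$$

The objective for $k$ fitted centers is

$$G(\beta)=\mathbb E_{x\sim f^*}\min_{i\in[k]}\|x-\beta_i\|^2 .$$

Let $\mathcal V_i$ be the Voronoi set of $\beta_i$, let $p_{is}$ be the fraction of $\mathbb B_s$ lying in $\mathcal V_i$, and let $D_{is}=\|\beta_i-\beta_s^*\|$. We say that $\mathcal V_i$ *meets* $\mathbb B_s$ if $p_{is}>0$. A solution is *non-degenerate* if its centers are distinct and all its Voronoi sets have positive mass. We use three further notions.

1. **Many-fit-one association.** At least two Voronoi sets meet a ball $\mathbb B_s$, and the centers of all those that do are within $10r$ of $\beta_s^*$.
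2. **Missed ball.** No fitted center is within $\Delta/4$ of $\beta_s^*$. Otherwise the ball is *covered*.
3. **Fully mixed solution.** We have $k=k^*$, each ball is divided equally among $d$ Voronoi sets, each Voronoi set meets $d$ balls, and $D_{is}>\Delta/2$ for all $i,s$.

**Properties of fully mixed solutions.** When $\eta\ge20$, a fully mixed solution misses every ball and has no many-fit-one association. In a balanced model each fitted cluster has mass $1/k$, exactly as at the ground truth. Its objective value is nevertheless at least $(\eta/2-1)^2\,G(\beta^*)$.

## 3 From Separation to Structure

We first show that a large separation forces many-fit-one associations (Section 3.1). We then construct local solutions without them (Section 3.2) and describe the consequences for FFkm (Section 3.3).

### 3.1 Theoretical Guarantees

If balls are missed and no centers are doubled up, then many fitted clusters must consist of fragments of distant balls. Such a cluster tends to be unstable, because moving its center toward a fragment enlarges that fragment, which pulls the center further. Stability requires the fragments to lie in many directions and to grow slowly.

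Above the threshold, each such cluster needs $d^{1-o(1)}$ slowly growing fragments. A single ball can supply only $d^{1-\Omega(1)}$ of them, so there are not enough balls. The following theorem makes this precise.

**Theorem 3.1 (Main Theorem).** *There is a universal constant $C$, and for each $\varepsilon\in(0,1)$ a constant $C_\varepsilon$, both at least $30$, with the following property. Suppose that*

$$\text{(i) }\ \eta\ge\max\Big\{C_\varepsilon,\ (1+\varepsilon)\sqrt{d/\ln d}\Big\}\qquad\text{or}\qquad\text{(ii) }\ \eta\ge C\sqrt{k^*}.$$

*Let $\beta$ be a non-degenerate local minimizer of $G$ with $k\ge k^*$ centers that misses $k_0$ balls. Then at least $k-k^*+k_0/4$ fitted centers take part in many-fit-one associations. If there is no such association, then $k=k^*$ and $\beta=\beta^*$ up to permutation.*

### 3.2 Local Solutions with Nothing to Fuse

The leading constant in condition (i) cannot be lowered.

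**Theorem 3.2 (Parity Trap).** *Fix $\varepsilon\in(0,1)$, let $d$ be sufficiently large, and let*

$$20\le\eta\le(1-\varepsilon)\sqrt{d/\ln d}.$$

*Consider the balanced model whose true centers are the vectors in $\{\pm1\}^d$ with an even number of negative entries, with $r=2\sqrt2/\eta$. For some $\lambda\in[1-2/d,1]$, the points $\lambda y$, where $y$ ranges over the odd vectors, form a fully mixed strict local minimizer of $G$.*

This example has $2^{d-1}$ clusters. The phenomenon also occurs with far fewer.

**Theorem 3.3 (Antipodal Trap).** *Let $q\ge2$ be a power of two, let $m\ge3$, and put*

$$k^*=q^{m^2},\qquad d=\frac{q^{2m}-1}{q+1}.$$

*If $d$ exceeds a universal constant, there is a balanced model with $k^*$ balls in $\mathbb R^d$ and*

$$\eta\ge\frac1{32q}\sqrt{\frac d{\ln d}}$$

*such that $-\lambda\beta^*$ is a fully mixed strict local minimizer for some $\lambda>0$.*

Taking $q=2$ reaches the threshold up to a constant with $k^*=d^{O(\log d)}$. Taking $m=3$ gives $k^*=O(d^{9/5})$ and $\eta=\Omega\big((k^*)^{1/6}/\sqrt{\ln k^*}\big)$.

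### 3.3 Consequences for Fission-Fusion $k$-means

**Pairwise distance as a certificate.** The Pairwise Distance subroutine of [1] finds the closest pair of fitted centers. Under Theorem 3.1 with $k=k^*$, a non-degenerate local minimizer is the ground truth if and only if this pair is more than $20r$ apart. This remains true when the weights are so uneven that the ground truth is not the global minimizer, which supports the preference in [1] for geometry-based detection on unbalanced data. In the parity trap, by contrast, the closest pair is at least $(1-2/d)\Delta$ apart.

**Finite samples.** Both traps persist under sampling.

**Corollary 3.4 (Lloyd's Stays in the Trap).** *Let $\beta$ be the solution in Theorem 3.2 or 3.3. It has a neighborhood $U$ such that the following holds with probability tending to one as the sample size grows. In every run of Lloyd's algorithm on the sample started in $U$, all fitted centers stay more than $\Delta/2$ from all true centers.*

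The proof of [1, Theorem 3.1] begins by finding a many-fit-one pair in the output of Lloyd's algorithm. Corollary 3.4 shows that this step can fail at $\eta=30$, and at every larger constant. We do not claim that a particular implementation of FFkm must stall, since merging an unrelated pair may still lower the objective.

All proofs are given in the appendices.

## 4 Related Work and Connection

**Structure of local solutions.** The closest result is [2, Theorem 1]. Let $\eta_{\max}$ be the largest distance between true centers divided by $r$. For the balanced model, that theorem assumes

$$\eta_{\max}>4c^2k^4,\qquad \eta\ge10ck^2\sqrt{\eta_{\max}},\qquad c\ge3.$$

It partitions all centers into associations. Theorem 3.1 concerns the existence of the associations that fusion needs, and establishes it under a much weaker hypothesis. The idea of using second-order optimality to control Voronoi boundaries is taken from [2], and the Hessian formula goes back to Pollard [3]. The paper [2] also gives an example showing that some separation is necessary. Our examples have unbounded separation. For the Gaussian mixture likelihood, see [4, 5].

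**High dimensions.** Lederman et al. [6] show that almost all partitions of a noisy high-dimensional sample can be fixed points of Lloyd's algorithm. That is a finite-sample effect, whereas our traps are minimizers of the population objective. Semidefinite programming recovers balanced balls at constant separation [7], so our threshold describes the landscape rather than the difficulty of clustering.

**Tools.** Our growth rate for a fragment resembles the ratio used to analyze perturbed-leader algorithms in [8]. Lemma A.5 uses the fact that tilting a strongly log-concave measure changes it no more than tilting a Gaussian does; see [9, Corollary 4.3] for a general form. Theorem 3.3 is built on the classical Hermitian forms graphs [10].

## 5 Discussion

**Dependence on the number of clusters.** If the separation may depend only on $k^*$, our results place the required value of $\eta$ between $(k^*)^{1/6-o(1)}$, along the sequence in Theorem 3.3, and $O(\sqrt{k^*})$. We do not know the correct exponent.

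**Scope of the guarantee.** Theorem 3.1 concerns population local minimizers and does not cover every fixed point of Lloyd's algorithm on a sample. We have not optimized $C_\varepsilon$, so the theorem does not certify the particular constant $30$ in low dimensions.

## 6 Conclusion

Above a separation of $(1+o(1))\sqrt{d/\ln d}$ radii, every undesirable non-degenerate local solution has a pair of centers to fuse. Below it, a stable solution can miss every cluster without having such a pair. A natural next step is to design detection subroutines for fully mixed solutions.

## Appendix A: Proof of Theorem 3.1

Put $\alpha=\varepsilon/14$, and take $C_\varepsilon$ as large as the estimates below require. In case (ii), take $\varepsilon=1/2$ and $C=C_{1/2}$. Thus $\eta\ge C_\varepsilon$ in both cases.

Write $F_{ij}=\mathcal V_i\cap\mathcal V_j$, let $dS$ denote surface measure, and define

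$$w_i=\sum_s\omega_sp_{is},\qquad \mu_{is}=\frac{\omega_sp_{is}}{w_i},\qquad b_{is}=\sum_{j\ne i}\frac1{\|\beta_i-\beta_j\|}\int_{F_{ij}}f_s^*\,dS .$$

For a set $T$ of balls, let $\mu_i(T)=\sum_{s\in T}\mu_{is}$. Comparing distances at a point of $\mathcal V_j\cap\mathbb B_s$ gives

$$p_{js}>0\quad\Longrightarrow\quad D_{js}\le D_{is}+2r\ \text{ for all }i. \tag{1}$$

Let $R_s=\max\{D_{js}:p_{js}>0\}$. When $p_{is}>0$, define the *growth rate* $h_{is}=\sigma R_sb_{is}/p_{is}$.

Center $i$ *owns* ball $s$ if $p_{is}>1/2$. The ball is *minor* for $i$ if $0<p_{is}\le1/2$. We single out two kinds of center.

- A center is *redundant* if it has a minor ball with $D_{is}\le8r$. By (1), it then takes part in a many-fit-one association.
- A center is *diffuse* if it is not redundant, owns no covered ball, and owns at most one missed ball.

**Proof of Theorem 3.1.** We first show that at most $k_0/4$ centers are diffuse. Suppose that there is at least one. Lemma A.4 gives $\min\{d,k^*\}\ge\eta^2/576$, which is impossible in case (ii). In case (i), it lets us assume that $d$ is large in terms of $\varepsilon$.

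For a diffuse center $i$, let $T_i$ be the set of its minor balls with $D_{is}\ge(1-\alpha)\Delta/\sqrt2$. These balls are missed, by (1). Lemma A.4 gives $\mu_i(T_i)\ge1-3\alpha$. For $s\in T_i$,

$$\frac{(D_{is}-r)^2}{R_s}\ge\frac{(D_{is}-r)^2}{D_{is}+2r}\ge D_{is}-4r\ge\frac{(1-2\alpha)\Delta}{\sqrt2}.$$

Lemma A.2(a) therefore yields

$$\sum_{s\in T_i}\mu_{is}h_{is}\le\frac{\sqrt2\,\sigma d}{(1-2\alpha)\Delta}\le\frac{\sqrt{2\ln d}}{(1-2\alpha)(1+\varepsilon)}.$$

Set $h=(1-\alpha)\sqrt{2\ln d}$ and $S_i=\{s\in T_i:h_{is}\le h\}$. Since $(1-7\alpha)(1+\varepsilon)\ge1$, Markov's inequality gives

$$\mu_i(T_i\setminus S_i)\le\frac1{(1-\alpha)(1-2\alpha)(1+\varepsilon)}\le1-4\alpha .$$

Hence $\mu_i(S_i)\ge\alpha$. On $S_i$ we have $D_{is}-3r\ge\Delta/2$, so Lemma A.2(b) gives

$$|S_i|\ge\frac{\alpha\Delta}{6\sigma}\ge\frac{\alpha d}{6\sqrt{\ln d}} .$$

By Lemma A.6, each ball belongs to at most $d^{1-\alpha/2}$ of the sets $S_i$. These sets contain only missed balls, so the number of diffuse centers is at most

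$$k_0\,\frac{6\sqrt{\ln d}}{\alpha\,d^{\alpha/2}}\le\frac{k_0}4 .$$

A center that is neither redundant nor diffuse owns a covered ball or at least two missed balls. Each ball has at most one owner, so there are at most $(k^*-k_0)+k_0/2$ such centers. It follows that at least $k-k^*+k_0/4$ centers are redundant.

If none is redundant, then $k=k^*$ and $k_0=0$. After relabeling, $D_{ss}\le\Delta/4$ for all $s$. Since $\Delta/4+r<3\Delta/4-r$, each $\mathbb B_s$ lies in $\mathcal V_s$. The centroid condition of Lemma A.1 now gives $\beta=\beta^*$. ∎

**Lemma A.1 (Second Variation).** *At a non-degenerate local minimizer, each $\beta_i$ is the centroid of $\mathcal V_i$ under $f^*$. At every non-degenerate solution with this centroid property,*

$$G(\beta+v)-G(\beta)=\sum_iw_i\|v_i\|^2-Q(v)+o(\|v\|^2),$$

*where*

$$Q(v)=\sum_{i<j}\int_{F_{ij}}\frac{\big(\langle x-\beta_i,v_i\rangle-\langle x-\beta_j,v_j\rangle\big)^2}{\|\beta_i-\beta_j\|}\,f^*(x)\,dS .$$

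**Proof.** Freezing the partition gives a convex quadratic that bounds $G$ from above and agrees with it at $\beta$. A local minimizer of $G$ must minimize this quadratic, which proves the centroid property. Under that property, the quadratic increases by $\sum_iw_i\|v_i\|^2$. It remains to compute the saving from reassigning points.

Only points within $O(\|v\|)$ of a bisecting hyperplane are reassigned, and each saves $O(\|v\|)$. The points that close to two distinct bisectors have mass $O(\|v\|^2)$ and can be ignored.

Every other reassigned point has the form $x+\tau(\beta_j-\beta_i)/\ell$, with $x\in F_{ij}$ and $\ell=\|\beta_i-\beta_j\|$, and moves between $i$ and $j$. Put $g=\langle x-\beta_i,v_i\rangle-\langle x-\beta_j,v_j\rangle$. The two perturbed squared distances differ by $2\tau\ell-2g+O(\|v\|^2)$. Integrating the saving over $\tau$ gives $g^2/\ell+O(\|v\|^3)$.

The density $f^*$ is bounded and compactly supported. Since $d\ge2$, it is continuous at almost every point of each hyperplane. Dominated convergence completes the proof, uniformly in the direction of $v$. ∎

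**Lemma A.2 (Stability).** *Fix a center $i$ and a set $T$ of balls. Then*

$$\sum_{s\in T}\omega_sb_{is}(D_{is}-r)_+^2\le w_i\min\{|T|,d\}. \tag{a}$$

*If all balls in $T$ are minor for $i$, then also*

$$\sum_{s\in T}\mu_{is}(D_{is}-3r)\le3\sigma\min\{|T|,d\}, \tag{b}$$

*and, for every unit vector $u$,*

$$\sum_{s\in T}\mu_{is}\frac{\big(|\langle\beta_s^*-\beta_i,u\rangle|-r\big)_+^2}{D_{is}+r}\le3\sigma. \tag{c}$$

**Proof.** Moving only $\beta_i$ in Lemma A.1 gives

$$\sum_{j\ne i}\int_{F_{ij}}\frac{\langle x-\beta_i,u\rangle^2}{\|\beta_i-\beta_j\|}f^*\,dS\le w_i. \tag{2}$$

Sum (2) over an orthonormal basis of $\operatorname{span}\{\beta_s^*-\beta_i:s\in T\}$. For $s\in T$ and $x\in\mathbb B_s$, the projection of $x-\beta_i$ onto this span has length at least $D_{is}-r$. This proves (a).

Among subsets of a ball with at most half its volume, a half-ball minimizes the ratio of interior boundary area to volume. This follows from the sharp relative isoperimetric inequality in a ball [11]. The volumes $\kappa_d$ of unit balls satisfy $\kappa_{d-1}/\kappa_d\ge\sqrt{d/(2\pi)}$. For a minor ball we therefore have

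$$\sum_{j\ne i}\int_{F_{ij}}f_s^*\,dS\ge\sqrt{\frac2\pi}\,\frac{p_{is}}\sigma .$$

If $F_{ij}$ intersects $\mathbb B_s$, then $\|\beta_i-\beta_j\|\le2(D_{is}+r)$. Hence

$$b_{is}\ge\frac{p_{is}}{3\sigma(D_{is}+r)} .$$

Combining this bound with (2) gives (c). Combining it with (a) and the inequality $(D-r)_+^2/(D+r)\ge D-3r$ gives (b). ∎

**Lemma A.3 (Single Owner).** *If $s$ is the only ball owned by $i$, then $\mu_{is}D_{is}\le7r$.*

**Proof.** We may assume $D_{is}>0$. Put $u=(\beta_i-\beta_s^*)/D_{is}$ and $a_t=(|\langle\beta_t^*-\beta_i,u\rangle|-r)_+$.

The function $\langle x-\beta_i,u\rangle$ has mean zero on $\mathcal V_i$. It is at most $r-D_{is}$ on $\mathbb B_s$ and at most $a_t+2r$ on $\mathbb B_t$. Thus

$$\mu_{is}D_{is}\le2r+\sum_{t\ne s}\mu_{it}a_t .$$

By Cauchy–Schwarz and Lemma A.2(b,c),

$$\Big(\sum_{t\ne s}\mu_{it}a_t\Big)^2\le\sum_{t\ne s}\frac{\mu_{it}a_t^2}{D_{it}+r}\cdot\sum_{t\ne s}\mu_{it}(D_{it}+r)\le3\sigma(3\sigma d+4r)\le25r^2 .\qquad∎$$

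**Lemma A.4 (Diffuse Centers).** *If $\eta\ge C_\varepsilon$ and $i$ is diffuse, then $\min\{d,k^*\}\ge\eta^2/576$ and $\mu_i(T_i)\ge1-3\alpha$.*

**Proof.** The mass outside $T_i$ has three possible sources.

First, $i$ may own one ball. That ball is missed, so Lemma A.3 bounds its contribution by $28/\eta\le\alpha$.

Second, there may be minor balls with $\Delta/2\le D_{is}<(1-\alpha)\Delta/\sqrt2$. If there are $N$ of them, then summing over these balls gives

$$\binom N2\Delta^2\le\sum_{s<t}\|\beta_s^*-\beta_t^*\|^2\le N\sum_sD_{is}^2\le\frac{N^2(1-\alpha)\Delta^2}2 .$$

Hence $N\le1/\alpha$. By Lemma A.2(b), these balls contribute at most $3\sigma/\big(\alpha(\Delta/2-3r)\big)\le\alpha$.

Third, there may be one minor ball with $D_{is}<\Delta/2$. Since $i$ is not redundant, $D_{is}>8r$. Lemma A.2(b) bounds its contribution by $3/(5\sqrt d)<1/2$.

Together these bounds give $\mu_i(T_i)\ge1/4$. On $T_i$ we have $D_{is}-3r\ge\Delta/2$, so Lemma A.2(b) yields

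$$\min\{|T_i|,d\}\ge\eta\sqrt d/24 .$$

It follows that $\sqrt d\ge\eta/24$ and $k^*\ge\eta^2/576$. For large $C_\varepsilon$, the third contribution is therefore also at most $\alpha$. ∎

The next lemma is the source of the sharp constant.

**Lemma A.5 (Few Slow Winners).** *Let $z$ be uniform on the ball of radius $\sqrt d$ about the origin of $\mathbb R^d$. Let $Y_j=a_j+\langle u_j,z\rangle$ be finitely many affine functions, with distinct $u_j$ of norm at most one, and let $M=\max_jY_j$. Suppose that $N\ge1$ indices $i$ satisfy*

$$p_i:=\mathbb P(M=Y_i)>0,\qquad \mathbb P(M-Y_i\le a)\le p_ie^{ha}\quad\text{for all }a\ge0,$$

*where $h\ge0$. If $\alpha\in(0,1)$ and $\alpha\sqrt d\ge8h+12$, then*

$$\ln N\le\frac{(h+2)^2}{2(1-\alpha)}+(h+2)\ln\big(16(h+1)\big).$$

**Proof.** Put $\theta=h+1$, and let $\nu$ be the probability measure proportional to $e^{-\theta M}\,d\mathbb P$. The events $K_i=\{M=Y_i\}$ are disjoint up to null sets. It suffices to bound $\nu(K_i)$ from below for each of the $N$ indices.

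Fix such an index and let $L(\tau)=\ln\mathbb E\,e^{-\theta M+\tau Y_i}$. The hypothesis gives

$$e^{L(\theta)}=\int_0^\infty\theta e^{-\theta a}\,\mathbb P(M-Y_i\le a)\,da\le\theta p_i .$$

Hölder's inequality gives

$$p_i=\mathbb E\big[\mathbf 1_{K_i}e^{-\theta M}e^{\theta Y_i}\big]\le\big(\nu(K_i)e^{L(0)}\big)^{\frac1{\theta+1}}\big(e^{L(\theta+1)}\big)^{\frac\theta{\theta+1}} .$$

Combining the two,

$$\ln\nu(K_i)\ge(\theta+1)L(\theta)-L(0)-\theta L(\theta+1)-(\theta+1)\ln\theta. \tag{3}$$

Define $\widetilde L$ in the same way as $L$, but with $z$ drawn from the density proportional to $e^{-(1-\alpha)\|z\|^2/2}$ on the same ball.

We use the Brascamp–Lieb inequality [12] in the following form. If a density on a convex set is proportional to $e^{-V}$, and $V-c\|z\|^2/2$ is convex for some $c>0$, then $\operatorname{Var}\langle u,z\rangle\le\|u\|^2/c$. Since $M$ is convex, this gives $\widetilde L''\le1/(1-\alpha)$. Therefore

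$$(\theta+1)\widetilde L(\theta)-\widetilde L(0)-\theta\widetilde L(\theta+1)\ge-\frac{\theta(\theta+1)}{2(1-\alpha)}. \tag{4}$$

It remains to compare $L$ and $\widetilde L$ on $[0,\theta+1]$. On this range the exponent $-\theta M+\tau Y_i$ is $\ell$-Lipschitz in $z$, with $\ell=2\theta+1$.

Under either law, the direction of $z$ is uniform and independent of $\xi=\sqrt d-\|z\|$. The density of $\|z\|$ has logarithmic derivative at least

$$\frac{d-1}{\sqrt d}-(1-\alpha)\sqrt d\ \ge\ \frac{\alpha\sqrt d}2\ \ge\ 2\ell .$$

So $\xi$ is stochastically dominated by an exponential variable of rate $2\ell$. This gives $\mathbb Ee^{\ell\xi}\le2$ and hence $\mathbb Ee^{-\ell\xi}\ge1/2$.

Both $e^{L(\tau)}$ and $e^{\widetilde L(\tau)}$ are thus within a factor of two of the average of $e^{-\theta M+\tau Y_i}$ over the sphere of radius $\sqrt d$. Hence $|L-\widetilde L|\le\ln4$, and (3) and (4) give

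$$\ln\nu(K_i)\ge-\frac{\theta(\theta+1)}{2(1-\alpha)}-(\theta+1)\ln(16\theta).$$

The lemma follows from $\sum_i\nu(K_i)\le1$. ∎

**Lemma A.6 (Capacity of a Ball).** *If $d$ is large in terms of $\alpha$, then for each ball $s$, at most $d^{1-\alpha/2}$ centers satisfy $p_{is}>0$ and $h_{is}\le(1-\alpha)\sqrt{2\ln d}$.*

**Proof.** Let $J=\{j:p_{js}>0\}$. Voronoi sets are convex with nonempty interior, so only those indexed by $J$ intersect the interior of $\mathbb B_s$. Write $x=\beta_s^*+\sigma z$ and define, for $j\in J$,

$$Y_j=\frac{\|x-\beta_s^*\|^2-\|x-\beta_j\|^2}{2\sigma R_s}.$$

These are affine functions of $z$ with distinct gradients $(\beta_j-\beta_s^*)/R_s$ of norm at most one.

For $i\in J$, let $P(a)=\mathbb P(Y_j-Y_i\le a\text{ for all }j\in J\setminus\{i\})$. This is the normalized volume of a section of a convex set, so $P$ is log-concave by the Brunn–Minkowski inequality.

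Increasing $a$ moves the facet $F_{ij}$ outward at speed $\sigma R_s/\|\beta_i-\beta_j\|$. Thus $P(0)=p_{is}$ and $P'(0+)=\sigma R_sb_{is}$. Log-concavity gives $P(a)\le p_{is}e^{h_{is}a}$ for $a\ge0$.

Lemma A.5 with $h=(1-\alpha)\sqrt{2\ln d}$ now bounds the logarithm of the count by $(1-\alpha)\ln d+o(\ln d)$. ∎

## Appendix B: Proof of Theorem 3.2

For $z$ uniform on the ball of radius $r$ about the origin,

$$\mathbb Ez_1^{2j}=\frac{(2j-1)!!\;r^{2j}}{(d+2)(d+4)\cdots(d+2j)} .$$

Hence $\mathbb Ee^{\langle u,z\rangle}\le e^{\sigma^2\|u\|^2/2}$. The same bound holds for the uniform law on a central hyperplane section. In particular, if $d$ points $y_i$ lie in some ball of radius $a$, then

$$0\le\mathbb E\max_i\langle z,y_i\rangle\le a\sigma\sqrt{2\ln d}. \tag{5}$$

Both constructions use the following lemma. We write $i\sim s$ when $p_{is}>0$.

**Lemma B.1 (Symmetric Solutions).** *Consider a balanced model and a non-degenerate solution with $k=k^*$ whose centers are the centroids of their Voronoi sets. Suppose that:*

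1. *Each ball meets $d$ Voronoi sets, and each Voronoi set meets $d$ balls. A group of orthogonal maps permuting the true centers and the fitted centers acts transitively on the pairs $i\sim s$.*
2. *For each $s$, the centers $\beta_i$ with $i\sim s$ are equidistant from $\beta_s^*$, are at least $\delta$ apart, and lie in a ball of radius $a$.*
3. *For every $i$ and $u$, we have $\sum_{s\sim i}\langle\beta_s^*-\beta_i,u\rangle^2\le\Lambda\|u\|^2$.*

*Let $\gamma=d/(d-1)$ if the stabilizer of each ball acts transitively on pairs of its $d$ Voronoi sets, and let $\gamma=2$ otherwise. Put*

$$B=\frac{2\sqrt2\,(1+1/d)\,a}{\delta^2r}\sqrt{\frac{\ln d}d},\qquad E=16Br^2\ln d+\frac{4r}{\delta d^{3/2}} .$$

*If $\sqrt{\gamma B\Lambda}+\sqrt E<1$, then the solution is a strict local minimizer.*

We first deduce the theorem, and prove the lemma in Section B.1.

**Proof of Theorem 3.2.** Here $\Delta=2\sqrt2$ and $r<1$. For every $\lambda>0$, the fitted center nearest to $x$ is given by the odd vector $y$ maximizing $\langle x,y\rangle$.

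A point of the support has the sign pattern of its true center. The maximizing $y$ is obtained from this pattern by flipping the coordinate with the smallest $|x_j|$. Each ball is therefore divided equally among the $d$ neighboring odd vertices.

The signed permutations that preserve parity act transitively on the edges of the cube. The stabilizer of a vertex permutes its neighbors arbitrarily and fixes only the multiples of that vertex. So the centroid of the Voronoi set of $y$ is $\lambda y$, where

$$\lambda=\frac1d\,\mathbb E\Big[\|x\|_1-2\min_j|x_j|\Big]=1-\frac2d\,\mathbb E\min_j|x_j|\in[1-2/d,\,1].$$

We use this value of $\lambda$. Each fitted center differs from each true center by $1+\lambda>\sqrt2$ in some coordinate, so the solution is fully mixed.

Lemma B.1 applies with $a=2\lambda$, $\delta=2\sqrt2\lambda$ and $\gamma=d/(d-1)$. To find $\Lambda$, change signs so that $y=\mathbf 1$. The vectors $\beta_s^*-\beta_i$ with $s\sim i$ become the rows of

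$$(1-\lambda)\mathbf 1\mathbf 1^\top-2I .$$

The eigenvalues of this matrix lie in $[-2,0]$, so we may take $\Lambda=4$. Then

$$\gamma B\Lambda=\frac{d+1}{\lambda(d-1)}\,\eta\sqrt{\frac{\ln d}d}\le(1-\varepsilon)\big(1+O(1/d)\big),\qquad E=O\Big(\frac{(\ln d)^{3/2}}{\sqrt d}\Big).$$

The condition of the lemma holds for all large $d$. ∎

### B.1 Proof of Lemma B.1

By symmetry, $p_{is}=1/d$ for all $i\sim s$, so $w_i=1/k$. Likewise, $b_{is}$ has a common value $b$ on these pairs.

**Size of the boundary.** Fix $s$, write $z=x-\beta_s^*$, and put

$$\rho_{ij}=\frac1{\|\beta_i-\beta_j\|}\int_{F_{ij}}f_s^*\,dS .$$

Within $\mathbb B_s$, the nearest center maximizes $\langle z,\beta_i\rangle$ over $i\sim s$. The pieces of the ball and their facets are therefore cones with apex $\beta_s^*$.

The function $\phi=(r^2-\|z\|^2)/2$ vanishes on the sphere and has gradient $-z$. Its mean on any $(d-1)$-dimensional cone within the ball is $r^2/(d+1)$. Apply the divergence theorem to $\phi\beta_i$ on $\mathcal V_i\cap\mathbb B_s$ and sum over $i\sim s$. This gives

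$$\mathbb E\max_{i\sim s}\langle z,\beta_i\rangle=\frac{r^2}{d+1}\sum_{i<j}\rho_{ij}\|\beta_i-\beta_j\|^2\ge\frac{r^2}{d+1}\cdot\frac{db}2\,\delta^2 .$$

With (5), we obtain $b\le B$.

Now substitute $x-\beta_i=(\beta_s^*-\beta_i)+z$ on each ball in the form $Q$ of Lemma A.1. Minkowski's inequality gives $\sqrt Q\le\sqrt{Q_1}+\sqrt{Q_2}$, where $Q_1$ keeps the first summand and $Q_2$ keeps the second.

**The term $Q_1$.** For real numbers $g_i$,

$$\sum_{i<j}\rho_{ij}(g_i-g_j)^2\le\gamma b\sum_{i\sim s}g_i^2 .$$

For $\gamma=2$ this follows from $(g_i-g_j)^2\le2g_i^2+2g_j^2$. In the other case, $\rho_{ij}=b/(d-1)$ for all distinct $i,j\sim s$, and $\sum_{i<j}(g_i-g_j)^2\le d\sum_ig_i^2$.

Take $g_i=\langle\beta_s^*-\beta_i,v_i\rangle$ and sum over $s$. This gives $kQ_1(v)\le\gamma B\Lambda\|v\|^2$.

**The term $Q_2$.** The integral of $f_s^*$ over a central hyperplane is at most $\sqrt d/r$. For a unit vector $u$, the region $\langle z,u\rangle^2>8\sigma^2\ln d$ makes up a fraction at most $2d^{-4}$ of such a section, by the sub-Gaussian bound. So for $i\sim s$,

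$$\sum_{j\ne i}\int_{F_{ij}}\frac{\langle z,u\rangle^2}{\|\beta_i-\beta_j\|}f_s^*\,dS\le8B\sigma^2\ln d+\frac{2r}{\delta d^{5/2}} .$$

Use $\langle z,v_i-v_j\rangle^2\le2\langle z,v_i\rangle^2+2\langle z,v_j\rangle^2$, and sum over the $d$ balls that meet each Voronoi set. This gives $kQ_2(v)\le E\|v\|^2$.

Hence $\|v\|^2/k-Q(v)$ is positive definite, and Lemma A.1 completes the proof. ∎

## Appendix C: Proof of Theorem 3.3

**The true centers.** Let $\mathcal H$ be the set of $m\times m$ Hermitian matrices over $\mathbb F_{q^2}$, so that $|\mathcal H|=q^{m^2}$. Write $\dagger$ for the conjugate transpose.

Let $\mathcal A$ be the set of nonzero vectors in $\mathbb F_{q^2}^m$, taken modulo the $q+1$ scalars of norm one. Then $|\mathcal A|=d$, and $u\mapsto uu^\dagger$ is a bijection from $\mathcal A$ to the rank-one matrices in $\mathcal H$. Fix a nontrivial additive character $\psi:\mathbb F_q\to\{\pm1\}$ and define the unit vectors

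$$\beta_X^*=d^{-1/2}\big(\psi(u^\dagger Xu)\big)_{u\in\mathcal A},\qquad X\in\mathcal H .$$

A Hermitian matrix of rank $j$ is congruent to $\operatorname{diag}(I_j,0)$. Also $\sum_{t\in\mathbb F_{q^2}}\psi(t^{q+1})=1-(q+1)=-q$. Hence, when $X-Y$ has rank $j$,

$$\langle\beta_X^*,\beta_Y^*\rangle=c_j:=\frac{q^{2m}(-q)^{-j}-1}{q^{2m}-1}.$$

This formula gives

$$-\tfrac{11}{21}\le c_1\le-\tfrac1q,\qquad 0<c_2=\max_{j\ge1}c_j\le\tfrac1{q^2},\qquad c_j-c_1\ge\tfrac3{4q}\ \ (j\ne1).$$

In particular, $\Delta^2=2-2c_2\in[3/2,2]$.

Set $r=32q\sqrt{\ln d/d}$, which gives the stated bound on $\eta$. Since $d\ge q^5/2$, both $qr$ and $r^2\ln d$ tend to zero as $d\to\infty$, uniformly in $q$ and $m$.

**The fitted centers.** Let $\beta_Y=-\lambda\beta_Y^*$. For every $\lambda>0$, the center nearest to $x$ minimizes $\langle x,\beta_Y^*\rangle$. Once $r<3/(8q)$, the minimizer for $x\in\mathbb B_X$ is one of the $d$ matrices $Y$ with $\operatorname{rank}(X-Y)=1$. The corresponding centers are equidistant from $\beta_X^*$.

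Translations of $\mathcal H$ act on $\mathbb R^d$ by sign changes. Congruences $X\mapsto gXg^\dagger$ act by permuting coordinates, and they are transitive both on coordinates and on rank-one matrices. This verifies condition 1 of Lemma B.1. It also shows that the stabilizer of $Y$ fixes only the multiples of $\beta_Y^*$.

The centroid of $\mathcal V_Y$ is therefore $-\lambda\beta_Y^*$, where

$$\lambda=-\mathbb E_{x\sim f^*}\min_Z\langle x,\beta_Z^*\rangle .$$

We use this value of $\lambda$. By (5),

$$0\le\lambda+c_1\le\sigma\sqrt{2\ln d}, \tag{6}$$

so $\lambda\ge1/q$. For all $X$ and $Y$,

$$\|\beta_X^*-\beta_Y\|^2\ge1+2\lambda c_1+\lambda^2\ge1-c_1^2>\tfrac12\ge\tfrac{\Delta^2}4 .$$

Thus the solution is fully mixed.

**Stability.** By symmetry it suffices to bound $\Lambda$ at $Y=0$. For $X$ of rank one, write

$$\beta_X^*-\beta_0=(c_1+\lambda)\beta_0^*+y_X,\qquad y_X\perp\beta_0^* .$$

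The sum of the $y_X$ is fixed by the stabilizer of $0$ and is orthogonal to $\beta_0^*$, so it vanishes. The operator $\sum_X(\beta_X^*-\beta_0)(\beta_X^*-\beta_0)^\top$ therefore splits into two orthogonal blocks. The block along $\beta_0^*$ equals $d(c_1+\lambda)^2$, which is at most $2r^2\ln d$ by (6).

The other block has the same norm as the Gram matrix of the $y_X$. The difference of two distinct rank-one matrices has rank one if they are proportional, and rank two otherwise. The Gram matrix is thus

$$(1-c_1)I+(c_1-c_2)P+(c_2-c_1^2)\mathbf 1\mathbf 1^\top,$$

where $P$ is block diagonal with an all-ones block for each proportionality class. The last two terms are negative semidefinite. So we may take $\Lambda=2$ for large $d$.

Apply Lemma B.1 with $a=\lambda$, $\delta=\lambda\Delta\ge1/q$ and $\gamma\le2$. We obtain

$$B\le\frac{2q}r\sqrt{\frac{\ln d}d}=\frac1{16},\qquad\gamma B\Lambda\le\frac14,\qquad E\le r^2\ln d+\frac{4qr}{d^{3/2}}\longrightarrow0 .$$

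The solution is a strict local minimizer for all large $d$. ∎

## Appendix D: Proof of Corollary 3.4

Choose a small closed ball $\mathcal N$ around $\beta$ with two properties. Every solution in $\mathcal N$ has all $D_{is}>\Delta/2$, and $G\ge G(\beta)+4c$ on $\partial\mathcal N$ for some $c>0$. Let $U$ be the set of interior points of $\mathcal N$ at which $G<G(\beta)+c$.

Let $G_n$ be the empirical objective. By the uniform law of large numbers, $\sup_{\mathcal N}|G_n-G|<c$ with probability tending to one. On this event, $G_n<G(\beta)+2c$ on $U$, while $G_n>G(\beta)+3c$ on $\partial\mathcal N$.

A Lloyd step from $\beta'$ to $\beta''$ minimizes a convex quadratic that bounds $G_n$ from above and agrees with it at $\beta'$. Hence $G_n\le G_n(\beta')$ on the whole segment from $\beta'$ to $\beta''$. A run started in $U$ therefore never crosses $\partial\mathcal N$. ∎
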